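# On the value of one extra query in robust batch codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(r,m,d)$-robust batch code is a linear code in which any $r$ of the $k$ message symbols can be recovered from $m$ codeword symbols after any $d$ erasures. Ramakrishnan and Wootters showed that when $m=r\le k/2$, no code is more than a constant factor shorter than the repetition code, whose length is $k(d+1)$. They asked what happens when $m>r$.

We answer this question for $m=r+1$. Over every finite field, for all $d$ and all $2\le r\le k/2$, we determine the optimal length up to an absolute constant. For $2\le r=o(k)$ we also find the leading constant in two regimes. If $d=k^{\alpha}$ with $\alpha>0$ not an integer, the optimal length is $(1+o(1))\,kd/\max\{2,\lceil\alpha\rceil\}$. If $k^{\omega(1)}\le d\le 2^{o(k)}$, it is $(1+o(1))\,kd\log(k/\log d)/\log d$. Over a fixed field, a fixed number of further queries saves only a constant factor, for all $r\le k/2$ above a constant threshold.

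## 1. Introduction

Suppose that a message $x\in\mathbb F^k$ is stored as a codeword of length $n$, and that an adversary erases $d$ codeword symbols. A user who sees which symbols are missing then *requests* $r$ message symbols, and may *query* $m$ of the surviving codeword symbols. Ramakrishnan and Wootters [1] call a linear code for which this always succeeds an $(r,m,d)$-*robust batch code*.

Storing $d+1$ copies of each message symbol gives $m=r$ and $n=k(d+1)$. By the main theorem of [1], little can be gained over this when $m=r$, unless $r$ is close to $k$. That proof uses the equality $m=r$ to show that every queried symbol depends only on requested symbols. With one more query this is false, since the user can read an unwanted linear combination and subtract it from all the other answers.

**Question 1.** *How much shorter than the repetition code can a code be, if the whole batch is allowed one extra query?*

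Three cases are already understood.

- With no extra query and $r=o(k)$, the saving is a factor $1+o(1)$, whatever $d$ is [1].
- With one extra query and $r=1$, we have the erasure version of a two-query locally decodable code. For $k\le d\le 2^k$ the saving is $\Theta(\log d)$ [2], [3].
- When $d\ge 2^k$, the Hadamard code lets all the requests share one extra query [4], and the saving is $\Theta(k)$.

The codes in the second case cut the message into blocks of length about $\log d$. Requests from different blocks then need separate extra queries, so these codes do not tell us what a shared query is worth.

Our main results (Theorems 1 and 2) give the answer. For $2\le r=o(k)$ and polynomially many erasures, the saving is a step function of the exponent. It tends to $2$ for $d=k^\alpha$ with $0<\alpha<2$, to $3$ for $2<\alpha<3$, to $4$ for $3<\alpha<4$, and so on. For superpolynomial but subexponential $d$, it is asymptotic to $\log d/\log(k/\log d)$. Thus sharing the extra query costs a factor of order $\log(k/\log d)$ in length, and all of this cost is already present at $r=2$.

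The codes that attain these bounds are simple, and most of the work is in the lower bound. We show that in any linear code, each codeword symbol can be assigned a short list of message symbols that it serves. If $n\le k^{\ell+1-\Omega(1)}$, lists of length $\ell$ suffice. To defeat a random request $\{i,j\}$, the adversary erases the plain copies of $x_i$ and $x_j$, the other symbols whose lists contain $i$, and a negligible number of further symbols.

**Outline.** Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 states the theorems and examines several parameter regimes. The lower bounds are proved in Section 5 and the upper bounds in Section 6.

## 2. Robust batch codes

Throughout, $\mathbb F$ is a finite field with $q$ elements, $[k]=\{1,\dots,k\}$, and logarithms are to base 2. We write $\binom{k}{\le\ell}=\sum_{j\le \ell}\binom kj$. For $I\subseteq[k]$, let $\mathbb F^I$ be the span of the unit vectors $e_i$ with $i\in I$, and let $1_I$ be their sum. The *weight* of a vector is the size of its support. For $g,h\in\mathbb F^k$, let $\Delta(g,h)$ be the set of coordinates in which they differ.

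A linear code is given by the columns $g_1,\dots,g_n\in\mathbb F^k$ of its generator matrix, which need not be distinct. The $j$th symbol of the encoding of $x$ is $\langle x,g_j\rangle$. The symbols in positions $J$ determine $x|_I$ exactly when $\mathbb F^I\subseteq\operatorname{span}\{g_j:j\in J\}$.

**Definition 1** ([1]). A linear code is an *$(r,m,d)$-robust batch code* if for every $I\subseteq[k]$ with $|I|=r$ and every $D\subseteq[n]$ with $|D|\le d$, there is a set $J\subseteq[n]\setminus D$ with $|J|\le m$ and $\mathbb F^I\subseteq\operatorname{span}\{g_j:j\in J\}$.

Let $N(k,r,m,d)$ be the least length of such a code over $\mathbb F$ with message length $k$. For $m\ge r\ge1$ we have
$$\max\{k,d+1\}\le N(k,r,m,d)\le k(d+1).$$
We call $k(d+1)/N(k,r,m,d)$ the *saving*.

## 3. Related work

**Robust batch codes.** The theorem of [1] states that
$$N(k,r,r,d)\ge k(d+1)-\max\{0,\ d(r-1)-\tfrac12(k-r)^2\}.$$
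The case $m>r$ is posed there, and is raised again as an open question by Blocki and Zhang [5]. Batch codes [6] and codes with cooperative locality [7] also recover several symbols at once. The former limit the load on each server, and the latter recover the erased symbols themselves.

**Two-query locally decodable codes.** Goldreich, Karloff, Schulman and Trevisan [2] proved an exponential lower bound for linear two-query codes, using edge isoperimetry in the cube. Dvir and Shpilka [3] made the bound independent of the field. In our notation, their arguments give $k(d+1)=O(n\log n)$ for $(1,2,d)$-robust batch codes. Lemma 5 below is a version of their argument. On its own it bounds the saving by $O(\log n)$, which for polynomial $d$ is too large by a factor of order $\log k$.

**Amortized decoding.** Cramer, Xing and Yuan [8] study multi-point decoding of Reed–Muller codes. Blocki and Zhang [4] note that the Hadamard code decodes $r$ symbols with $r+1$ queries. The same cancellation of a common unwanted term appears in the private information retrieval scheme of Shah, Rashmi and Ramchandran [9]. Our constructions apply this decoder to punctured Hadamard codes.

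**Pairs at distance two.** Rashtchian and Raynaud [10] bound the number of pairs at a small distance in a subset of $\{0,1\}^k$, and the ratio $\log n/\log(k/\log n)$ already appears in their work. Hamming balls are nearly extremal there, as they are for the related eigenvalue problem [11]. This is the closest precedent for our lower bound. For binary codes with distinct columns, the order of magnitude at $r=2$, $m=3$ can be derived from [10].

Over large fields, or with repeated columns, the number of pairs at distance two can be of order $n^2$. We therefore bound the number of columns needed to hit the relevant pairs. This approach also gives the leading constant. The ordering argument in Lemma 6 is in the spirit of graph degeneracy and of Füredi's delta-system method [12].

## 4. Two requests cost as much as many

For $s\ge2$ and $y\ge1$, define
$$\gamma(s,y)=\min\Big\{s,\ 1+\frac{y}{\log(2+s/y)}\Big\}.$$
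We write $L=\log(d+2)$ throughout.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $a\ge1$ and $t=2(1+q+\dots+q^{a-1})$. Let $t\le r\le k$ and $d\ge0$, and put $s=k-r+t$. Then*
$$N(k,r,r+a,d)\ \ge\ \frac{c}{t^3}\cdot\frac{s(d+1)}{\gamma(s,L)}.$$
*If $r\le k/2$ or $d\ge k^4$, then also*
$$N(k,r,r+a,d)\ \le\ N(k,r,r+1,d)\ \le\ C\cdot\frac{s(d+1)}{\gamma(s,L)}.$$

For $a=1$ we have $t=2$ over every field. So for $2\le r\le k/2$ and all $d$, the saving from one extra query is $\Theta(\gamma(k,L))$. The second theorem gives the leading constant.

**Theorem 2.** *Let $k\to\infty$ and $d\to\infty$, with $2\le r=o(k)$. The field may vary with $k$.*

*(i) If $\log d/\log k\to\alpha$, where $0\le\alpha<\infty$ and $\alpha\notin\{2,3,4,\dots\}$, then*
$$N(k,r,r+1,d)=(1+o(1))\,\frac{kd}{\max\{2,\lceil\alpha\rceil\}}.$$

*(ii) If $\log d/\log k\to\infty$ and $\log d=o(k)$, then*
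$$N(k,r,r+1,d)=(1+o(1))\,\frac{kd\,\log(k/\log d)}{\log d}.$$

The table compares the savings, omitting factors $1+o(1)$. It assumes $r=o(k)$. The last column comes from Theorems 1 and 2.

| Erasures | $m=r$ | $r=1$, $m=2$ | $r\ge2$, $m=r+1$ |
|---|---|---|---|
| $d=k^\alpha$, $0<\alpha<2$ | $1$ | $\Theta(\log k)$ | $2$ |
| $d=k^\alpha$, $\alpha>2$ not an integer | $1$ | $\Theta(\log k)$ | $\lceil\alpha\rceil$ |
| $d=2^{k^\beta}$, $0<\beta<1$ | $1$ | $\Theta(k^\beta)$ | $k^\beta/((1-\beta)\log k)$ |
| $d\ge 2^k$ | $1$ | $\Theta(k)$ | $\Theta(k)$ |

Next, consider larger batches. For fixed $\varepsilon>0$, Theorem 1 shows that a code for $r\le(1-\varepsilon)k$ requests and one extra query can be only a constant factor shorter than the best code for two requests. As in the case $m=r$, a larger batch helps substantially only when it is almost the whole message. When $d\ge k^4$, Theorem 1 gives the order of the optimal length all the way to $r=k$.

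Finally, consider $a\ge2$. For fixed $q$ and $a$, and $t\le r\le k/2$, Theorem 1 says that $a$ extra queries are only a constant factor better than one.

Here the threshold on $r$ must depend on $q$, as a known construction shows (see [13], [14]). Fix $r$ and $q\ge2r+2$, and take distinct field elements $z_1,\dots,z_{r+2},c_1,\dots,c_r$. Choose distinct $0/1$ vectors $u_1,\dots,u_k$ of weight two and length $O(\sqrt k)$. Let $f_x(v)=\sum_i x_i\prod_{b\in\operatorname{supp}u_i}v_b$, so that $f_x(u_i)=x_i$. At position $(z_j,v^{(1)},\dots,v^{(r)})$, store $\sum_\nu f_x(v^{(\nu)})/(z_j-c_\nu)$.

Given requests $i_1,\dots,i_r$ and any vectors $w^{(1)},\dots,w^{(r)}$, read the $r+2$ positions with $v^{(\nu)}=u_{i_\nu}+(z_j-c_\nu)w^{(\nu)}$. The answers are values of a function $\sum_\nu x_{i_\nu}/(z-c_\nu)+b_0+b_1z$. Its numerator has degree at most $r+1$, so they determine it. As the $w^{(\nu)}$ vary, these query sets partition the positions. Hence $n=(r+2)(d+1)$ with $L=O(\sqrt k)$, which is far below $k(d+1)/\gamma(k,L)$.

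## 5. Proof of the lower bounds

We first reduce to small batches.

**Lemma 3.** *If $1\le t\le r\le k$, then $N(k,r,r+a,d)\ge N(k-r+t,t,t+a,d)$.*

*Proof.* Take an $(r,r+a,d)$-robust batch code, and delete a set $I_0$ of $r-t$ coordinates from every column. Let $I$ be a set of $t$ remaining coordinates, and let $|D|\le d$. Some original columns outside $D$ span a space $W\supseteq\mathbb F^{I\cup I_0}$ of dimension at most $r+a$. Deleting $I_0$ maps $W$ onto a space of dimension at most $t+a$ that contains $\mathbb F^I$. A basis of this space can be chosen among the images of those columns. ∎

A *cone* is a subset of $\mathbb F^k\setminus\{0\}$ that is closed under multiplication by nonzero scalars. It is a union of *lines* $\mathbb F^*g$. We say that a cone $Y$ is *blocked for $I$* if

- $Y\cap\mathbb F^I=\emptyset$, and
- there are no $g,h\in Y$ with $\Delta(g,h)\subseteq I$ and $|\Delta(g,h)|\ge2$.

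The adversary will aim to make the cone generated by the surviving nonzero columns blocked.

**Lemma 4.** *Let $a\ge1$ and $|I|=t=2(1+q+\dots+q^{a-1})$. If $Y$ is blocked for $I$, then $\mathbb F^I$ is not contained in the span of $t+a$ or fewer vectors of $Y$.*

*Proof.* Suppose otherwise. We may take the vectors to be independent. Say there are $t+b$ of them, with $0\le b\le a$, and let $W$ be their span. Their images in the $b$-dimensional space $W/\mathbb F^I$ are nonzero, so $b\ge1$. This space has at most $t/2$ lines, so three of the vectors have proportional images.

Rescale these three so that they agree outside $I$. Since $Y$ is blocked, any two of them differ in exactly one coordinate. This coordinate must be the same for all three pairs. The three vectors therefore lie on an affine line and are linearly dependent, a contradiction. ∎

For the next two lemmas, $X$ is a cone with at most $n$ lines. Every set that they assign to a vector $g$ depends only on the line of $g$.

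**Lemma 5.** *There are sets $\Lambda(g)\subseteq[k]$, for $g\in X\cup\{0\}$, such that $|\Lambda(g)|\le1+\log n$, and $\Delta(g,h)$ meets $\Lambda(g)\cup\Lambda(h)$ whenever $g\ne h$.*

*Proof.* Put $\Lambda(0)=\emptyset$. Let $X_1$ consist of the vectors in $X$ whose first nonzero entry is 1. For $g\in X_1$, let $\Lambda(g)$ contain the first nonzero coordinate of $g$. Add every $i$ such that, among the members of $X_1$ that agree with $g$ on $[i-1]$, at most half also agree with $g$ at $i$. Since $|X_1|\le n$, there are at most $\log n$ such $i$. Extend $\Lambda$ along lines.

Given $g\ne h$, let $i=\min\Delta(g,h)$. If both vectors vanish on $[i-1]$, then $i$ is the first nonzero coordinate of one of them. Otherwise they have the same first nonzero entry, and after a common rescaling both lie in $X_1$. They have the same prefix and different values at $i$. One of these two values is taken by at most half of the members of $X_1$ with that prefix. ∎

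The next lemma is the main step. It produces the short lists $R(g)$ described in the introduction. For an integer $\ell\ge1$, put
$$M=(\ell+1)\,n^{1/(\ell+1)}.$$
Then $M\ge\ell+1$. The inequality $e^y\ge ey$ also gives $M\ge e\ln n\ge\log n$.

**Lemma 6.** *Let $t\ge2$ and $\ell\ge1$. For $g\in X$ and $i\in[k]$ there are sets $R(g),F(g,i)\subseteq[k]$, with $|R(g)|\le\ell$ and $|F(g,i)|\le8tM$, such that the following holds.*

*Call $h\in X$ a* leaf *of $(g,i)$ if the set $\Delta(g,h)\cup\{i\}$ has between $2$ and $t$ elements and is disjoint from $R(h)$. Then $\Delta(g,h)\setminus\{i\}$ meets $F(g,i)$ for every leaf $h$ of $(g,i)$.*

*Proof.* For a cone $Y\subseteq X$, a vector $g\in Y$ and a set $Z\subseteq[k]$, define
$$E_Y(g,Z)=\bigcup\big\{\Delta(g,h):\ h\in Y,\ |\Delta(g,h)|\le2t,\ \Delta(g,h)\cap Z=\emptyset\big\}.$$
These are the coordinates that can be changed by a short step from $g$ that leaves $Z$ fixed. The set depends on $g$ only through its line.

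**Claim 7.** *Every nonempty cone $Y\subseteq X$ contains a vector $g$ such that $|E_Y(g,Z)|\le6tM$ for some $Z$ with $|Z|\le\ell$.*

*Proof.* Suppose not. Put $w=2t(\ell+1)$, so that $6tM=3wn^{1/(\ell+1)}$. Fix $h_0\in Y$. We build walks $h_0,h_1,\dots,h_{\ell+1}$ in $Y$, together with coordinates $j_1,\dots,j_{\ell+1}$.

Given $h_u$ and $Z_u=\{j_1,\dots,j_u\}$, where $0\le u\le\ell$, choose
$$j_{u+1}\in E_Y(h_u,Z_u)\setminus\Delta(h_0,h_u).$$
Then pick, by any fixed rule, a vector $h_{u+1}\in Y$ such that $\Delta(h_u,h_{u+1})$ contains $j_{u+1}$, avoids $Z_u$, and has size at most $2t$.

We always have $|\Delta(h_0,h_u)|\le2tu\le w$. So each step offers more than $2wn^{1/(\ell+1)}$ choices, and there are more than $(2w)^{\ell+1}n$ sequences $(j_1,\dots,j_{\ell+1})$.

Coordinate $j_{u+1}$ has its original value in $h_u$, changes in $h_{u+1}$, and is not changed afterwards. Hence every term of the sequence lies in $\Delta(h_0,h_{\ell+1})$, a set of size at most $w$.

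Now fix a line $\mathbb F^*h$, and let $U$ be the union of those sets $\Delta(h_0,\lambda h)$ that have size at most $w$. We show that $|U|\le2w$. This is clear if at most one scalar $\lambda$ qualifies. If two scalars qualify, then $h_0$ and $h$ both vanish outside the union of their two sets, and this union contains $U$.

Therefore at most $(2w)^{\ell+1}$ sequences lead to any one line. As $Y$ has at most $n$ lines, we have a contradiction. ∎

Start with $Y=X$. Take $g$ and $Z$ from the claim, set $R(g)=Z$ and $E(g)=E_Y(g,Z)$, remove the line of $g$ from $Y$, and repeat. This orders the lines of $X$. Whenever $h$ is not earlier than $g$,
$$|\Delta(g,h)|\le2t\ \text{ and }\ \Delta(g,h)\cap R(g)=\emptyset\quad\Longrightarrow\quad\Delta(g,h)\subseteq E(g).\tag{1}$$

It remains to define $F(g,i)$. Rescaling $g$ rescales its leaves, so it suffices to treat one $g$ on each line. If $(g,i)$ has no leaf, take $F(g,i)=\emptyset$. Otherwise write $S_h=\Delta(g,h)\cup\{i\}$, let $f$ be an earliest leaf, and put
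$$F(g,i)=S_f\cup R(f)\cup E(f).$$
This set has size at most $t+\ell+6tM\le8tM$.

Let $h$ be any leaf. If $S_h\setminus\{i\}$ meets $S_f\cup R(f)$, we are done, so suppose it does not. Since $i\in S_f$ and $S_f$ avoids $R(f)$, the whole of $S_h\cup S_f$ avoids $R(f)$. Also
$$S_h\setminus\{i\}\ \subseteq\ \Delta(f,h)\ \subseteq\ S_h\cup S_f .$$
By (1), the nonempty set $S_h\setminus\{i\}$ lies in $E(f)$, and hence in $F(g,i)$. ∎

We can now describe the adversary. The first version handles any number of extra queries.

**Lemma 8.** *Let $a\ge1$ and $t=2(1+q+\dots+q^{a-1})$. For every integer $\ell\ge1$, a $(t,t+a,d)$-robust batch code with message length $k\ge t$ and length $n$ satisfies*
$$\frac{d+1}{n}\le\frac{t(\ell+1)}{k}+\frac{8t^3(1+\log n)M}{k^2}.$$

*Proof.* Apply Lemmas 5 and 6 to the cone $X$ generated by the nonzero columns. Given a set $I$ of size $t$, erase $g\in X$ if either

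- $I$ meets $R(g)$ or contains the first nonzero coordinate of $g$, or
- there are distinct $i,j\in I$ with $i\in\Lambda(g)$ and $j\in F(g,i)$.

The surviving vectors form a cone that is disjoint from $\mathbb F^I$. Suppose that two survivors $g,h$ have $\Delta(g,h)\subseteq I$ and $|\Delta(g,h)|\ge2$. By Lemma 5 and symmetry, we may assume that some $i\in\Delta(g,h)$ lies in $\Lambda(g)$. Since $R(h)$ avoids $I$, the vector $h$ is a leaf of $(g,i)$. By Lemma 6, the second rule erases $g$, a contradiction.

So the survivors are blocked for $I$, and by Lemma 4 the request $I$ cannot be served. For every $I$, therefore, at least $d+1$ positions are erased.

Now choose $I$ uniformly at random. It contains a given coordinate with probability $t/k$, and two given coordinates with probability at most $t^2/k^2$. Hence each position is erased with probability at most the right-hand side of the claimed inequality. ∎

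Lemma 8 erases a column if its list contains any requested index. To obtain the exact constant for the request $\{i,j\}$, we must spare almost all the columns whose lists contain only $j$.

**Lemma 9.** *For every integer $\ell\ge2$, a $(2,3,d)$-robust batch code with message length $k\ge2$ and length $n$ satisfies*
$$\frac{d+1}{n}\le\frac{\ell}{k}+\frac{70(\ell+\log n)M}{k^2}.$$

*Proof.* Let $X$ be the cone generated by the columns of weight at least two. Take $\Lambda$, $R$ and $F$ from Lemmas 5 and 6 with $t=2$. For $j\in[k]$, let $\pi_j$ be the map that sets coordinate $j$ to zero. Apply Lemma 5 to the cone $\pi_j(X)\setminus\{0\}$, and let $\Lambda_j(g)$ be the set that it assigns to $\pi_j(g)$.

Given an ordered pair $(i,j)$ of distinct coordinates, erase the nonzero multiples of $e_i$ and $e_j$. Also erase $g\in X$ if any of the following holds:

1. $i\in R(g)$;
2. $g$ has weight at most three and its support contains both $i$ and $j$;
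3. $j\in R(g)$ and $i\in\Lambda_j(g)\cup F(g,j)$;
4. $j\in\Lambda(g)$ and $i\in F(g,j)$, or $i\in\Lambda(g)$ and $j\in F(g,i)$.

**Claim 10.** *The cone generated by the surviving nonzero columns is blocked for $\{i,j\}$.*

*Proof.* No survivor lies in $\mathbb F^{\{i,j\}}$, because we erased the multiples of $e_i$ and $e_j$ and applied rule 2. Suppose that $g$ and $h$ survive and that $\Delta(g,h)=\{i,j\}$.

If $g$ has weight one, its support is $\{b\}$ for some $b\notin\{i,j\}$. Then $h$ has support $\{b,i,j\}$ and is erased by rule 2. The same holds with $g$ and $h$ exchanged. So $g,h\in X$, and by rule 1, $i\notin R(g)\cup R(h)$. There are three cases.

- Suppose $j$ lies in both $R(g)$ and $R(h)$. Since $\Delta(\pi_jg,\pi_jh)=\{i\}$, we have $i\in\Lambda_j(g)\cup\Lambda_j(h)$. Rule 3 erases $g$ or $h$.
- Suppose $j$ lies in exactly one of them, say $R(g)$. Then $h$ is a leaf of $(g,j)$, so $i\in F(g,j)$. Rule 3 erases $g$.
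- Suppose $j$ lies in neither. By Lemma 5 we may assume that $\Lambda(g)$ contains $i$ or $j$. Now $h$ is a leaf of both $(g,i)$ and $(g,j)$, so $j\in F(g,i)$ and $i\in F(g,j)$. Rule 4 erases $g$.

Each case is a contradiction. ∎

By Lemma 4 with $a=1$, at least $d+1$ positions are erased for every $(i,j)$. Choose $(i,j)$ uniformly at random.

A column of weight one is erased with probability $2/k\le\ell/k$. A column in $X$ is erased by rule 1 with probability at most $\ell/k$. The number of ordered pairs for which it is erased by rules 2–4 is at most
$$6+\ell(1+\log n+16M)+32(1+\log n)M\ \le\ 35(\ell+\log n)M.$$
Here we used $\ell\ge2$, $M\ge3$ and $1+\log n\le2M$. There are $k(k-1)\ge k^2/2$ ordered pairs in all, and the lemma follows. ∎

It remains to choose $\ell$. The function $\gamma(s,y)$ is nondecreasing in $y$. Since $(2+z/2)^2\ge2+z$ for $z\ge0$, it also satisfies
$$\gamma(s,2y)\le4\gamma(s,y),\qquad\text{and}\qquad\gamma(s,y)\le2\gamma(k,y)\ \text{ for }k/2\le s\le k.\tag{2}$$

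*Proof of the lower bound in Theorem 1.* By Lemma 3, it suffices to consider a $(t,t+a,d)$-robust batch code with message length $s$. Let $n$ be its length and $y=\log n\ge1$. We first show that
$$\frac{d+1}{n}=O\Big(\frac{t^3\,\gamma(s,y)}{s}\Big).\tag{3}$$

If $y\ge s$, then $\gamma(s,y)\ge s/\log3$, and (3) follows from $d+1\le n$.

If $y<s$, put $z=2+s/y\le3s/y$ and $\ell=\lceil2y/\log z\rceil$. Then $\ell+1=O(\gamma(s,y))$ and $M\le(\ell+1)\sqrt z$. Hence
$$\frac{(1+\log n)M}{s}\le\frac{2y(\ell+1)\sqrt{3s/y}}{s}\le2\sqrt3\,(\ell+1),$$
and Lemma 8 gives (3).

If $n\ge s(d+1)$, the desired bound holds because $\gamma\ge1$. Otherwise $y\le2\max\{\log s,L\}$. Since $\gamma(s,\log s)=O(1)$, it follows from (2) that $\gamma(s,y)=O(\gamma(s,L))$. Substituting this in (3) finishes the proof. ∎

*Proof of the lower bounds in Theorem 2.* By Lemma 3, it suffices to consider an optimal $(2,3,d)$-robust batch code with message length $s=k-r+2\sim k$. Its length satisfies $d+1\le n\le k(d+1)$.

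In case (i), take $\ell=\max\{2,\lceil\alpha\rceil\}$. The assumption on $\alpha$ gives $\ell>\alpha$. So
$$M\le k^{(\alpha+1)/(\ell+1)+o(1)}=k^{1-\Omega(1)},$$
while $\log n=O(\log k)$. Lemma 9 gives $(d+1)/n\le(\ell+o(1))/k$.

In case (ii), we have $y:=\log n\sim\log d$ and $z:=s/y\to\infty$. Fix $0<\varepsilon<1$ and take
$$\ell=\Big\lceil\frac{y}{(1-\varepsilon)\log z}\Big\rceil .$$
Then $\ell\to\infty$, $\ell=o(y)$ and $M\le(\ell+1)z^{1-\varepsilon}$. The second term in Lemma 9 is therefore $O(z^{-\varepsilon}\ell/s)$, and
$$\frac{d+1}{n}\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{\log d}{k\log(k/\log d)} .$$
Letting $\varepsilon\to0$ gives the result. ∎

## 6. Proof of the upper bounds

All the columns in this section are $0/1$ vectors, so the constructions work over every field.

Fix a request $I$ of size $r$. For $B\subseteq[k]\setminus I$, the *class* of $B$ consists of the columns in $1_B+\mathbb F^I$. If some class has $r+1$ affinely independent surviving columns, then their differences span $\mathbb F^I$, and the request is served. So if the request cannot be served with $r+1$ queries, then

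$(\ast)$ for every $B$, the restrictions to $I$ of the surviving columns in the class of $B$ lie in an affine hyperplane of $\mathbb F^I$.

The main construction takes a Hamming ball as its set of columns.

**Lemma 11.** *For $1\le\ell\le k$, $1\le r\le k$ and $d\ge0$,*
$$N(k,r,r+1,d)\le\binom{k}{\le\ell}\Big\lceil(d+1)\Big/\binom{k-1}{\le\ell-1}\Big\rceil .$$

*Proof.* Let $\mu$ be the rounded factor. Take $\mu$ copies of $1_A$ for each $A\subseteq[k]$ with $|A|\le\ell$, and suppose that $(\ast)$ holds.

For each $B$, choose an index $i_B\in I$ that has a nonzero coefficient in the equation of the hyperplane for $B$. Consider the pairs
$$\{1_{A\cup B},\ 1_{A\cup B}+e_{i_B}\},\qquad A\subseteq I\setminus\{i_B\},\quad|A|+|B|\le\ell-1 .$$
These pairs are disjoint. At least one member of each pair is off the hyperplane, so all $\mu$ of its copies have been erased.

The number of pairs for $B$ does not depend on the choice of $i_B$. So there are $\binom{k-1}{\le\ell-1}$ pairs in total, and more than $d$ positions have been erased. ∎

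The total weight of the ball is $k\binom{k-1}{\le\ell-1}$. Its average weight is at least $\ell/2$, because $\binom kj\le\binom k{\ell-j}$ for $j\le\ell/2$. If $\ell=o(k)$, the average weight is $(1-o(1))\ell$, because almost all of the ball has weight $\ell$. Thus
$$\binom{k}{\le\ell}\Big/\binom{k-1}{\le\ell-1}\ \text{ is at most }\ \frac{2k}{\ell},\ \text{ and equals }\ (1+o(1))\frac k\ell\ \text{ if }\ell=o(k).\tag{4}$$

When $d$ is small, we instead reserve the extra query for a single message symbol.

**Lemma 12.** *For $1\le b\le k$, $1\le r\le k$ and $d\ge0$,*
$$N(k,r,r+1,d)\le k(\lfloor d/2\rfloor+1)+\lceil k/b\rceil\big(2(d+1)+2^b\big).$$

*Proof.* Take $\lfloor d/2\rfloor+1$ copies of each $e_i$. Split $[k]$ into $\lceil k/b\rceil$ blocks of size at most $b$. For a block of size $b'$, add $\lceil(d+1)/2^{b'-1}\rceil$ copies of every $0/1$ vector supported on it.

After $d$ erasures, at most one $e_i$ has lost all of its initial copies. The block containing $i$ has at least $d+1$ disjoint pairs of positions whose columns differ by $e_i$, and one of these pairs survives. So $x_i$ costs two queries, and every other requested symbol costs one. ∎

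*Proof of the upper bounds in Theorem 2.* In case (i) with $\alpha<2$, apply Lemma 12 with $b=\min\{k,\lfloor\log d\rfloor\}$. Since $b\to\infty$, the length is at most $(1/2+o(1))kd$.

In case (i) with $\alpha>2$, put $\ell=\lceil\alpha\rceil$. Then $\binom{k-1}{\le\ell-1}\le k^{\ell-1}=o(d)$. Lemma 11 and (4) give length at most $(1+o(1))kd/\ell$.

In case (ii), fix $0<\varepsilon<1$ and put $\ell=\lfloor(1-\varepsilon)\log d/\log(k/\log d)\rfloor$. Then $\ell\to\infty$, $\ell=o(k)$, and
$$\log\binom{k-1}{\le\ell-1}\le\ell\log(ek/\ell)=(1-\varepsilon+o(1))\log d .$$
Again $\binom{k-1}{\le\ell-1}=o(d)$, and the length is at most $(1+o(1))kd/\ell$. Let $\varepsilon\to0$. ∎

When $r$ is close to $k$, the columns need to be sparse only on the few coordinates that are not requested. Random columns of a suitable density have this property.

**Lemma 13.** *Let $1\le r\le k$, $s\ge k-r$ and $1\le\ell\le s$. If $k^2\binom{s}{\le\ell-1}\le d+1$, then*
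$$N(k,r,r+1,d)\le\lceil64s(d+1)/\ell\rceil .$$

*Proof.* Take this many independent columns, each entry being 1 with probability $p=\ell/(2s)\le1/2$ and 0 otherwise.

The cube $\{0,1\}^I$ affinely spans $\mathbb F^I$. So in $(\ast)$ we may assume that each hyperplane is affinely spanned by $r$ points of the cube. There are at most $2^{r^2}$ such hyperplanes.

Fix $I$, and fix one such hyperplane $H_B$ for each $B\subseteq[k]\setminus I$ with $|B|\le\ell-1$. The number of ways to make these choices is at most
$$2^k\cdot2^{r^2\binom{s}{\le\ell-1}}\le2^{2(d+1)} .$$

Call a column *good* if it lies in the class of one of these sets $B$ and its restriction to $I$ is not in $H_B$. By Markov's inequality, a column has weight at most $\ell-1$ outside $I$ with probability at least $1/2$. Given its class, it misses $H_B$ with probability at least $p$. To see this, expose last a coordinate that has a nonzero coefficient in the equation of $H_B$.

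The expected number of good columns is therefore at least $16(d+1)$. By the Chernoff bound, there are at most $d$ good columns with probability at most $e^{-2(d+1)}$. By the union bound, some code has more than $d$ good columns for every choice of $I$ and of the hyperplanes. For this code, $d$ erasures cannot bring about $(\ast)$. ∎

*Proof of the upper bound in Theorem 1.* We first check that for every integer $s\ge2$ there is an integer $1\le \ell\le s$ with
$$\binom{s}{\le\ell-1}\le\sqrt{d+1}\qquad\text{and}\qquad\ell=\Omega(\gamma(s,L)).\tag{5}$$
Put $y=\min\{L,s\}$, $z=s/y$, $u=y/(64\log(2+z))$ and $\ell=\lfloor u\rfloor+1$. Then $\max\{1,u\}\le\ell\le s$, which gives the second condition. The first is trivial if $u<1$. If $u\ge1$, then $L\ge64$, and
$$\log\binom{s}{\le\ell-1}\le u\log\frac{es}{u}\le\frac{y}{64}\cdot\frac{\log(64e)+2\log(2+z)}{\log(2+z)}\le\frac L4\le\frac{\log(d+1)}2 .$$

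Now let $s=k-r+t$. If $d\ge k^4$, the integer $\ell$ from (5) satisfies the hypothesis of Lemma 13, which gives the desired bound.

If $r\le k/2$, use (5) with $k$ in place of $s$. Lemma 11 and (4) give length at most
$$\frac{4k(d+1)}{\ell}=O\Big(\frac{k(d+1)}{\gamma(k,L)}\Big).$$
Since $k/2\le s\le k$, this is $O(s(d+1)/\gamma(s,L))$ by (2). ∎

## 7. Conclusion

We set out to measure what one extra query is worth in a robust batch code. For $2\le r\le k/2$, it saves a factor $\Theta(\gamma(k,\log(d+2)))$ over repetition, for every field and every $d$. In the regimes of Theorem 2 the leading constant is also determined, and it is attained by the explicit codes of Lemmas 11 and 12.

Some cases remain open. When $d=k^{\alpha+o(1)}$ for an integer $\alpha\ge2$, the saving moves from $\alpha$ to $\alpha+1$, and we have not described this transition. When $r=(1-o(1))k$ and $d<k^4$, we have not matched the lower bound of Theorem 1. For $a\ge2$ extra queries, our lower bound needs $r\ge t$ and loses a factor $t^3$, where $t$ is exponential in $a$. In particular it does not reach the case $m=\lambda r$ with $\lambda\ge2$ that is singled out in [1]. A next step would be to find the leading constant for two extra queries over $\mathbb F_2$.
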